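# Full Replication Minimizes Mean Delay for Jobs of Unequal Sizes under Poisson Arrivals and NWU Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When service times are New-Worse-than-Used (NWU), replicating each task on all servers completes tasks as early as possible. Without preemption, it also lets one task of a large job shut every small job out of the system. We ask whether a scheduler should keep servers in reserve for small jobs. For Poisson arrivals, independent NWU service times, and free cancellation, the answer is no. Fewest Unassigned Tasks first with Replication (FUT-R) exactly minimizes the long-run mean delay among all non-anticipative, non-preemptive policies. This holds for heterogeneous servers, any job size distribution with finite mean, and any stable load. For jobs with finitely many states and boundedly many tasks, full replication with a Gittins index rule minimizes mean holding cost. For arbitrary arrivals, we determine within a factor of two the smallest additive gap that an online policy can guarantee against anticipative policies. Throughout, a fully replicated task is assumed to have a finite second moment. The main tool is a conservation law for replications.

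**Index Terms.** Queueing systems, replications, delay optimality, conservation laws, achievable region, NWU distributions.

## I. Introduction

Computer systems fight stragglers by running several copies of a task and keeping the first result. With NWU service times, the case for doing so is especially strong. If each job has one task, it is optimal to replicate every task on every server [2].

Sun, Koksal, and Shroff [1] extended this result to jobs with many tasks. Their policy FUT-R replicates, on all servers, a task of the job with the fewest unassigned tasks. They proved it optimal for NWU service times when jobs arrive in increasing order of size. For arbitrary sizes, they bounded its sub-optimality gap only for exponential service times.

The ordering assumption removes a real conflict. Under it, a new job never deserves priority over the job in service. Once small jobs can arrive behind large ones, the scheduler might run large jobs on a few servers and hold the others back. This paper asks whether such a reserve ever reduces the mean delay.

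### A. Difficulty of Unequal Job Sizes

Consider two unit-rate exponential servers and one low-priority task. On both servers, the task lasts $1/2$ on average, and an urgent task arriving meanwhile is delayed by an extra $1/2$. On one server, it lasts $1$, and the extra delay is $1/4$. The two products are equal. Thus full replication has no first-order advantage for urgent tasks in light traffic, and a proof of its optimality must account for blocking exactly.

Sample-path comparison does not settle the matter either. For some symmetric increasing delay metrics, a reserve strictly beats every policy that always replicates fully (Proposition 1). The usual alternative is the achievable region method, but it relies on work conservation. As noted in [1], the server time consumed by a task depends on how it is replicated.

### B. Summary of Main Results

Assume independent NWU service times and free cancellation. Let $Y$ be the duration of a fully replicated task, and suppose $\mathbb E[Y^2]<\infty$.

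- With Poisson arrivals and i.i.d. job sizes at a stable load, FUT-R minimizes the long-run mean delay among non-anticipative policies (Theorem 1). Competing policies may reserve servers, postpone replicas, idle, and randomize. They need not be stationary.
- The same conclusion holds for an index rule when jobs of bounded size have weights or unknown sizes, described by a finite Markov chain (Theorem 2). This identifies the efficient boundary of the achievable region (Corollary 1).
- With arbitrary arrivals, the best additive gap against anticipative policies lies between $\mathbb E[Y^2]/(2\mathbb E[Y])$ and that value plus $\mathbb E[Y]$ (Theorem 3).

The key idea is to measure work by the *smallest remaining time among all possible copies, including those not yet started*. Starting a replica does not change this quantity. It therefore satisfies a conservation law, which the NWU property converts into a sharp lower bound on blocking.

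### C. Organization of the Paper

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat Poisson and arbitrary arrivals. Section VI concludes. Appendix A presents the proof method, and the other appendices supply the remaining proofs.

## II. Related Work

### A. Systems Work

Practical schedulers replicate selectively. Hedged requests postpone the second copy [3], and Dolly concentrates cloning on small jobs [4]. Our policy space allows both delayed and size-dependent replication.

### B. Theoretical Work

For single-task jobs, optimality of full replication under NWU service times is due to Koole and Righter [2]; see also [5], [6]. The closest results are Theorems 3 and 4 of [1], described above. Their precursor [7] also shows that a non-idling policy can be sub-optimal for particular arrival sequences.

Anton, Righter, and Verloop [8] study classes defined by sets of compatible servers, with preemption between classes. Under NWU service times, they prove that first-come, first-served is optimal within each class. Raaijmakers and Borst [9] compare stability regions. To our knowledge, exact optimality for non-preemptive replication with unordered job sizes has not been established before, even for exponential servers.

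For one server, Theorems 1 and 2 belong to classical index theory [10], [14]. We borrow from that theory the reduction to two priority levels. It appears in the achievable region method [11], [12] and in the work-integral identities of [13], [14]. The evaluation of FUT-R is also a standard priority-queue calculation. Our contribution is the matching lower bound over all multi-server replication policies.

## III. Model and Formulation

### A. Notations and Definitions

We write $x\wedge x'=\min\{x,x'\}$ and $x^+=\max\{x,0\}$. The usual stochastic order is denoted by $\le_{\rm st}$. A positive random variable with continuous survival function $\bar F$ is **NWU** if
$$\bar F(x+x')\ge \bar F(x)\bar F(x')\qquad\text{for all }x,x'\ge0 .$$

### B. System Model

We use the centralized model of [1]. There are $m$ servers. Job $i$ arrives at time $a_i$ with $k_i\ge1$ tasks and leaves at time $C_i$, when all its tasks are complete.

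The copies run by server $l$ have i.i.d. NWU service times, distributed as $X_l$ with survival function $\bar F_l$. Service times are independent across servers and independent of the arrivals. A copy occupies its server until some copy of the same task finishes. This event is called a *completion*, and the other copies are then cancelled at no cost. Define
$$Y=\min_{l}X_l,\qquad \nu=\mathbb E[Y],\qquad s=\tfrac12\mathbb E[Y^2].$$
We assume $s<\infty$. These assumptions hold throughout the paper.

### C. Scheduling Policies

A policy may start a copy of any uncompleted task on any idle server at any time. It may use the history and private randomness, but it does not see service times in advance. It is **anticipative** if it knows future arrivals, and **non-anticipative** otherwise. A policy that lets redundant copies run is covered by regarding their servers as idle.

A policy is **synchronized** if it starts every task on all $m$ servers simultaneously. It follows the **R discipline** if it is synchronized and never idles while a job is present. **FUT-R** follows the R discipline and always chooses a job with the fewest uncompleted tasks.

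### D. Delay Metrics

For $n$ jobs, the average delay is $D_{\rm avg}=n^{-1}\sum_{i\le n}(C_i-a_i)$. For an infinite sequence of jobs, let
$$\bar D(\pi)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E[C_i(\pi)-a_i].$$
We write $C_{(j)}$ for the $j$-th smallest job completion time, $Q(t)$ for the number of jobs present, and $G(t)$ for the number of task completions by time $t$.

## IV. Replications with Poisson Arrivals

Suppose that jobs arrive in a Poisson process of rate $\lambda$, with i.i.d. sizes distributed as $K$. Let $\Lambda=\lambda\mathbb E[K]$ and assume $\Lambda\nu<1$. Define
$$\Psi(b,b',\beta)=(b+b')\nu+\frac{b\Lambda s+bb'\nu^2+\beta\nu}{1-b\nu}. \tag{1}$$

### A. Average Delay

**Theorem 1.** *Under these assumptions, every non-anticipative policy $\pi$ satisfies*
$$\bar D(\pi)\ \ge\ \bar D(\text{FUT-R})=D^*:=\frac1\lambda\sum_{r=1}^\infty\frac{\Psi(b_r,b'_r,\beta_r)}{r(r+1)},$$
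*where*
$$b_r=\lambda\mathbb E[K;K\le r],\qquad b_r'=\lambda r\Pr[K>r],\qquad \beta_r=\lambda\mathbb E\binom{K\wedge r}{2}.$$
*For FUT-R, the lower limit defining $\bar D$ is a limit.*

The series converges because $\sum_r (K\wedge r)^2/(r(r+1))\le2K$.

Theorem 1 concerns means. The next result shows that, unlike in the ordered case of [1], synchronized policies do not dominate in distribution.

**Proposition 1.** *There are two NWU servers, two jobs with fixed arrival times, and a symmetric increasing function $f$ for which some policy has a strictly smaller $\mathbb E[f(C_1,C_2)]$ than every synchronized policy, anticipative or not.*

### B. Weighted Delay and Related Delay Metrics

Now let each job have an observable state in a finite set, with i.i.d. initial states. At each completion of one of its tasks, the job takes one step of a fixed Markov chain, independently of everything else. It leaves on absorption, which takes a bounded number $K$ of steps. Until then, it offers at least one task for service.

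A job in state $x$ costs $c(x)>0$ per unit time, and $c=0$ after absorption. The Gittins index of $x$ is
$$\gamma(x)=\max_{\kappa\ge1}\frac{c(x)-\mathbb E_x[c(x_\kappa)]}{\mathbb E_x[\kappa]},$$
where $\kappa$ ranges over stopping times no later than absorption. **Index-R** follows the R discipline and always chooses a job of largest index.

**Theorem 2.** *For Poisson arrivals of such jobs with $\Lambda\nu<1$, Index-R minimizes*
$$\liminf_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_{J\text{ present}}c(x_J(u))\,du$$
*among all non-anticipative policies.*

For example, suppose there are finitely many classes, each with a fixed size and weight. The index is then the weight divided by the number of uncompleted tasks. In this setting, call a policy a *priority-R policy* if it follows the R discipline with a fixed ranking of the pairs (class, number of uncompleted tasks).

**Corollary 1.** *In this multi-class setting, let $q_j<\infty$ be the upper limit of the time-average expected number of class-$j$ jobs under a non-anticipative policy. Then $(q_j)$ is componentwise at least a convex combination of the corresponding vectors of priority-R policies.*

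## V. Replications with Arbitrary Arrivals

We return to the benchmark of [1]. Let $\mathcal I$ range over all finite lists of arrival times and sizes, and define
$$g^*=\inf_{P}\ \sup_{\mathcal I}\Big(\mathbb E[D_{\rm avg}(P)\mid\mathcal I]-\inf_\pi\mathbb E[D_{\rm avg}(\pi)\mid\mathcal I]\Big).$$
Here $P$ is non-anticipative, while $\pi$ may be anticipative.

**Theorem 3.** *For any NWU servers with $s<\infty$,*
$$\frac s\nu\ \le\ g^*\ \le\ \frac s\nu+\nu .$$

If $\bar F_Y$ is the survival function of $Y$, then
$$s-\nu^2=\int_0^\infty\!\!\int_0^\infty\big[\bar F_Y(x+x')-\bar F_Y(x)\bar F_Y(x')\big]\,dx\,dx'\ge0,$$
with equality only when $Y$ is exponential. The bounds in Theorem 3 therefore differ by at most a factor of two.

For exponential servers, Theorem 3 shows that the gap $\nu$ of [1, Theorem 4] is the best possible. If $Y$ is not exponential, no non-anticipative policy achieves that gap. In particular, FUT-R is then not near delay-optimal in stochastic ordering as defined in [1], since that property would give it a gap of at most $\nu$.

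## VI. Conclusion

With Poisson arrivals, independent NWU service times, and free cancellation, reserving servers cannot reduce the mean delay. Although replication does not conserve server time, it conserves another quantity that is enough for the achievable region method. We have not determined whether, for arbitrary arrivals, some synchronized policy with inserted idleness always minimizes the mean delay.

## Appendix A. Conservation Method

The method has three steps. We first bound the blocking caused by tasks in service, then solve a problem with two priority levels, and finally sum over priority thresholds.

### A. Step 1: Conservation and Blocking

Let $\mathcal F_t$ contain the policy's random seed, all data of the jobs that have arrived by $t$, and all starts and completions up to $t$. Let $Z_l(t)$ be the remaining time of the copy on server $l$. If the server is idle, let $Z_l(t)$ be the service time of its next copy. The model has the following property.

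**(P)** At a finite stopping time $\tau$, given $\mathcal F_\tau$, the $Z_l(\tau)$ are independent of each other and of future arrivals. Their survival functions are $\bar F_l(\chi_l+x)/\bar F_l(\chi_l)\ge\bar F_l(x)$, where $\chi_l$ is the elapsed service time, or zero for an idle server.

Let $S_J$ be the set of servers running tasks of job $J$, and let $R_J=\min_{l\in S_J}Z_l$. For jobs in service, define
$$p_J(t)=\mathbb E\Big[\prod_{l\notin S_J}\bar F_l(R_J)\,\Big|\,\mathcal F_t\Big],\qquad y_J(t)=\mathbb E\Big[R_J\prod_{l\notin S_J}\bar F_l(R_J)\,\Big|\,\mathcal F_t\Big].$$
Both are zero for other jobs. Put $y=\sum_Jy_J$. At an arrival instant, these quantities refer to the copies running before the scheduler reacts.

**Lemma 1.** *Let $\Gamma$ be the time from a stopping time $\tau$ to the next completion. Given $\mathcal F_\tau$:*

*(a) $\Gamma\ge\min_lZ_l\ge_{\rm st}Y$.*

*(b) For jobs in service, the events $E_J=\{R_J<Z_l\text{ for all }l\notin S_J\}$ are disjoint. On $E_J$, the next completion belongs to $J$ and $\Gamma=R_J$. Moreover, $\Pr[E_J]\ge p_J$ and $\mathbb E[R_J;E_J]\ge y_J$.*

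*In particular, $\sum_Jp_J\le1$ and $y\le\mathbb E[\min_lZ_l]\le\mathbb E[\Gamma]$.*

*Proof.* Server $l$ cannot finish a copy before $\tau+Z_l$. A running copy finishes exactly then, unless another completion comes first. The distributional claims follow from (P). ∎

To control boundary terms, we use the **$\epsilon$-system**, which has one spare exponential server of rate $\epsilon$. Every real policy is a policy for this system that leaves the spare idle. In the $\epsilon$-system, $p_J$ and $y_J$ are computed from all $m+1$ servers, so $y\le1/\epsilon$. Its parameters $\nu_\epsilon,s_\epsilon$ increase to $\nu,s$ as $\epsilon\downarrow0$.

A *stage* of a job runs from its arrival, or from one of its completions, to its next completion.

**Lemma 2 (Conservation).** *Consider the $\epsilon$-system with the spare idle before $t$. Give each stage a weight in $[0,r]$ that is known when the stage begins. Let $B_J(u)$ be the weight of job $J$'s current stage, and let $G_B(t)$ be the total weight of the stages finished by $t$. Then*
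$$\mathbb E\int_0^ty(u)\,du\ge s_\epsilon\mathbb E[G(t)]-\frac m{\epsilon^2},\tag{2}$$
$$\mathbb E\int_0^t\sum_JB_J(u)p_J(u)\,du\ge\nu_\epsilon\mathbb E[G_B(t)]-\frac{mr}\epsilon.\tag{3}$$

Now label every stage **high** or **low**, with the labels included in the job's data. A job has the label of its current stage. A completion has the label of the stage it ends.

**Lemma 3 (Blocking).** *Suppose that all jobs in service just before an arrival time $\tau$ are low. Let $U'$ be the time until the first completion if that completion is high, and until the second completion otherwise. Under every policy,*
$$\mathbb E[U'\mid\mathcal F_\tau]\ge\nu+y(\tau).$$
*In the $\epsilon$-system, this holds with $\nu_\epsilon$ in place of $\nu$.*

Lemmas 2 and 3 are proved in Appendix B.

### B. Step 2: Two Priority Levels

Assume Poisson arrivals of i.i.d. labelled jobs, with $\Lambda\nu<1$. Suppose no job has more than $r$ consecutive high stages.

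A job holds one **token** for each stage in the run of consecutive high stages beginning with its current stage. A low job holds none. Let $N(t)$ be the total number of tokens. It changes in three ways:

- An arrival adds a *fresh batch* of $B_0\in\{0,\dots,r\}$ tokens.
- A low completion adds a *released batch* of $B\in\{0,\dots,r\}$ tokens.
- A high completion removes one token.

Let $b=\lambda\mathbb E[B_0]$. Let $b'$ be $\lambda$ times the mean number of released tokens per job. Let $\beta$ be $\lambda$ times the mean of $\sum\binom B2$, where the sum covers all fresh and released batches of a job.

**Proposition 2.** *If a policy follows the R discipline and chooses a high job whenever one is present, then $\mathbb E\int_0^tN\,du\le t\,\Psi(b,b',\beta)$ for all $t$.*

**Proposition 3.** *If a non-anticipative policy satisfies $\mathbb E[Q(t_j)]=o(t_j)$ along a sequence $t_j\to\infty$, then*
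$$\liminf_{j\to\infty}\frac1{t_j}\,\mathbb E\int_0^{t_j}N\,du\ge\Psi(b,b',\beta).$$

These are proved in Appendices C and D. Both proofs use the fact that Poisson arrivals see time averages [17], in the following form. For a non-negative predictable process $\phi$ and a non-negative function $g$ of a job's data,
$$\mathbb E\sum_{a_i\le t}g(\text{job }i)\,\phi(a_i)=\lambda\,\mathbb E[g]\ \mathbb E\int_0^t\phi(u)\,du.\tag{4}$$

### C. Step 3: Proofs of the Main Results

*Proof of Theorem 1.* For each $r$, label a job high when it has at most $r$ uncompleted tasks. Let $N_r$ be the resulting token count. Its parameters are $b_r,b'_r,\beta_r$. Since $\sum_{r\ge\xi}\xi/(r(r+1))=1$ for every integer $\xi\ge1$,
$$Q=\sum_{r\ge1}\frac{N_r}{r(r+1)}.\tag{5}$$

FUT-R satisfies Proposition 2 for every $r$, so $\mathbb E\int_0^tQ\,du\le\lambda D^*t$. Its busy cycles are those of an M/G/1 queue with load $\Lambda\nu<1$. The integral of $Q$ over a cycle equals the sum of the delays in that cycle. By the renewal-reward theorem, $\bar D(\text{FUT-R})$ is a limit and is at most $D^*$.

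Now suppose $\bar D(\pi)=d<\infty$, with the lower limit attained along $n_j$. Fix $\delta\in(0,1)$ and put $T_j=(1-\delta)n_j/\lambda$. The expected excess of the number of arrivals by $T_j$ over $n_j$ is exponentially small. Hence
$$\mathbb E\int_0^{T_j}Q\,du\le(d+o(1))\,n_j .$$
We can therefore choose $t_j\in[(1-\delta)T_j,T_j]$ with $\mathbb E[Q(t_j)]$ bounded. Proposition 3, (5), and Fatou's lemma give $\lambda D^*\le\lambda d/(1-\delta)^2$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 2.* For $\theta>0$, label state $x$ high if $\gamma(x)>\theta$. Let $\ell_\theta(x)$ be the mean number of steps from $x$ until the chain is low or absorbed. We first recall the identity
$$c(x)=\int_0^\infty\ell_\theta(x)\,d\theta,\tag{6}$$
following [13], [14]. Put
$$\Phi_x(\theta)=\max_{\kappa\ge0}\mathbb E_x[c(x)-c(x_\kappa)-\theta\kappa].$$
This is positive exactly when $x$ is high, so it is optimal to stop on reaching a low state or absorption. As a maximum of finitely many affine functions, $\Phi_x$ has slope $-\ell_\theta(x)$ almost everywhere. It equals $c(x)$ at zero and vanishes for large $\theta$. This proves (6).

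Include each job's whole trajectory in its data, and let $N_\theta$ be the token count. The policy does not see future states. By the Markov property and (6),
$$\mathbb E\sum_Jc(x_J(u))=\int_0^\infty\mathbb E[N_\theta(u)]\,d\theta .$$
Let $\Psi_\theta$ be the value of (1) for threshold $\theta$. By Proposition 2, the average cost of Index-R is at most $\int\Psi_\theta\,d\theta$.

Suppose another policy attains a finite lower limit along $T_j$. The costs of jobs present are bounded away from zero, so we can again choose $t_j\in[(1-\delta)T_j,T_j]$ with $\mathbb E[Q(t_j)]$ bounded. Proposition 3 and Fatou's lemma bound that lower limit from below by $(1-\delta)\int\Psi_\theta\,d\theta$. Let $\delta\downarrow0$. ∎

*Proof of Corollary 1.* Otherwise, a separating hyperplane gives non-negative class weights under which $(q_j)$ costs strictly less than every priority-R policy. There are finitely many such policies, so the weights can be perturbed to be positive. This contradicts Theorem 2. ∎

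## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Fix a stage of job $J$. Let $\alpha$ be the first time in this stage at which $J$ is in service, and let $\omega$ be the end of the stage. On $[\alpha,\omega)$, the set $S_J$ can only grow.

At time $\alpha$, draw independent samples $\tilde X_l$ for the servers outside $S_J$. If server $l$ joins $J$ during this stage, use $\tilde X_l$ as its service time. This does not change the law of the observed process. Define the *work*
$$w(u)=R_J(u)\wedge\min_{l\notin S_J(u)}\tilde X_l .$$
Call $u$ *productive* if $R_J(u)$ is the strictly smaller term.

Starting a copy does not change $w$. Thus $w$ is continuous, falls at unit rate at productive times, is otherwise constant, and reaches zero at $\omega$. For $\alpha\le t$ and $g\ge0$, we obtain the conservation law
$$\int_\alpha^{\omega\wedge t}g(w(u))\,\mathbf 1\{u\text{ productive}\}\,du=\int_{w(\omega\wedge t)}^{w(\alpha)}g(x)\,dx .\tag{7}$$

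Given $\mathcal F_u$, the unused $\tilde X_l$ are independent fresh samples. The integrand on the left therefore has conditional mean $y_J(u)$ for $g(x)=x$, and $p_J(u)$ for $g=1$. By (P), $w(\alpha)$ stochastically dominates the minimum of $m+1$ fresh service times, given $\mathcal F_\alpha$.

Sum (7) over all stages with $\alpha\le t$, using the weights when $g=1$, and take expectations. These stages include all those finished by $t$. At most $m$ of them are unfinished. For each unfinished stage, $w(t)$ is at most the unused sample of the spare. Hence $\mathbb E[w(t)\mid\mathcal F_t]\le1/\epsilon$ and $\mathbb E[w(t)^2/2\mid\mathcal F_t]\le1/\epsilon^2$. This gives (2) and (3). ∎

*Proof of Lemma 3.* If no job is in service, use Lemma 1(a). Otherwise, condition on $\mathcal F_\tau$ and on all future arrivals, and measure time from $\tau$. Until the first completion, no label changes and the policy follows a deterministic timetable.

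Let $A$ consist of the busy servers and the idle servers that this timetable assigns to low jobs. Put
$$Z^A=\min_{l\in A}Z_l(\tau),\qquad Z^c=\min_{l\notin A}Z_l(\tau),$$
with $\min\emptyset=\infty$. Let $R'\ge Z^A$ be the first time at which the timetable would finish a copy on $A$. Let $X^A$ be an independent copy of $\min_{l\in A}X_l$. The servers outside $A$ are idle just before $\tau$, so
$$\nu=\mathbb E[Z^c\wedge X^A].$$

If $Z^c\le R'$, then $U'\ge Z^c$.

If $R'<Z^c$, the first completion is low and occurs at $R'$. It cancels no copy outside $A$. Hence
$$U'\ge Z^c\wedge\Big(R'+\min_{l\in A}Z_l(\tau+R')\Big).$$
The event $\{R'<Z^c\}$, and the values of $R'$ and $Z^c$ on it, are determined by the history at the first completion and the variables $Z_l$, $l\notin A$, at that time. Given these, (P) shows that the inner minimum stochastically dominates $X^A$.

Combining the two cases gives
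$$\mathbb E[U']\ge\mathbb E[Z^c\wedge(R'+X^A)]\ge\mathbb E[Z^c\wedge(Z^A+X^A)].$$
Subtracting $\nu$ and using independence,
$$\mathbb E[U']-\nu\ge\int_0^\infty\Pr[Z^A>x]\,\Pr[x+X^A<Z^c]\,dx .$$

For $z>x$, the NWU property gives $\Pr[Z^A>z]\ge\Pr[Z^A>x]\Pr[X^A>z-x]$. Equivalently,
$$\Pr[x<Z^A<z]\le\Pr[Z^A>x]\,\Pr[x+X^A<z].$$
Therefore
$$\mathbb E[U']-\nu\ge\int_0^\infty\Pr[x<Z^A<Z^c]\,dx=\mathbb E[Z^A;Z^A<Z^c].$$
On each $E_J$ we have $Z^A=R_J<Z^c$. By Lemma 1(b), the last expectation is at least $y(\tau)$. ∎

## Appendix C. Proof of Proposition 2

Tasks last for i.i.d. copies of $Y$. Let each high task serve the oldest waiting token, and let $q(u)$ be the number of waiting tokens. The integral $\int_0^tq\,du$ is at most the total wait of the tokens that appear by $t$. The mean of this total has four parts.

1. Fresh tokens wait for the task in service. Each task contributes $s$ in mean to the time integral of the residual service time. By (4), this part is at most $b\Lambda st$.
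2. Fresh tokens wait for earlier waiting tokens. This part is $b\nu\,\mathbb E\int_0^tq\,du$.
3. A low task starts only when $N=0$. Its released tokens wait for the fresh tokens that arrive during that task, whose mean number is $b\nu$. This part is at most $bb'\nu^2t$.
4. Tokens wait for their predecessors in the same batch. This part is at most $\beta\nu t$.

Solve for $\mathbb E\int_0^tq\,du$, which is finite. Then add the mean time that tokens spend in service, which is at most $(b+b')\nu t$. ∎

## Appendix D. Proof of Proposition 3

Pass to a subsequence attaining the lower limit, which we may assume finite. Work in the $\epsilon$-system, and write $\nu,s$ for $\nu_\epsilon,s_\epsilon$. Fix a positive integer $M$ and let $t=t_j$. Put
$$\Delta=\mathbb E\int_0^t\mathbf 1\{N>M\}\,du,\qquad I_0=\mathbb E\int_0^ty\,\mathbf 1\{N=0\}\,du,\qquad\lambda_1=\lambda\Pr[B_0\ge1].$$
Then $\Delta=O(t/M)$. Write $x\gtrsim x'$ for $x\ge x'-C\Delta-o(t)$, where $C$ does not depend on $M$ or $t$. The $o(t)$ term may depend on $M$ and $\epsilon$.

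For every $k$, the total size of the jobs present at $t$ has mean at most $k\,\mathbb E[Q(t)]+\lambda t\,\mathbb E[K;K>k]$. This mean is therefore $o(t)$, and so is $\mathbb E[N(t)]$. Up to $o(t)$, the expected totals by time $t$ are
$$\begin{aligned}&\Lambda t\ \text{ completions},&&(b+b')t\ \text{ high completions},\\ &b't\ \text{ released tokens},&&\beta t\ \text{ for the sum of }\tbinom B2\text{ over batches}.\end{aligned}\tag{8}$$

Modify the policy from time $t$ on, as follows. If $N(t)\ge1$, start a copy of a task of a high job on the spare, and let $t^*$ be the next high completion. Otherwise put $t^*=t$. Then $t^*-t$ is at most the spare's service time, which has mean $1/\epsilon$.

Let $U(u)$ be the time from $u$ to the next high completion. A **period** begins when $N$ leaves zero, or when a high completion leaves $N\ge1$. It ends at the next high completion. Let $\tau_1<\tau_2<\cdots$ be the starting times.

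Lemma 1 gives $\mathbb E[U(\tau_i)\mid\mathcal F_{\tau_i}]\ge\nu$. For a period started by an arrival, Lemma 3 improves this to $\nu+y(\tau_i)$.

*Step 1: The first token.* The periods partition the time during which $N\ge1$. By (4) and (8),
$$\mathbb E\int_0^t\mathbf 1\{N\ge1\}\,du\gtrsim(b+b')\nu t+\lambda_1I_0 .\tag{9}$$

*Step 2: The other tokens.* Define
$$W=(N-1)^+,\qquad h(v)=v\wedge(M+3r),\qquad\mathcal W=\mathbb E\int_0^th(W)\,du .$$
Within a period, $W$ only increases. Let a superscript $-$ denote the value just before a batch. Then
$$\int_0^{t^*}h(W)\,du\ \ge\sum_{\tau_i\le t}h(W(\tau_i))\,U(\tau_i)+\sum_{\substack{\text{batches at }u\le t\\N^-\ge1}}\big[h(W(u))-h(W^-)\big]\,U(u).\tag{10}$$
The left side has mean at most $\mathcal W+(M+3r)/\epsilon$.

A period started by an arrival has $W(\tau_i)=B_0-1$. Hence the first sum in (10) has mean at least
$$\nu\,\mathbb E\sum_{\tau_i\le t}h(W(\tau_i))+(b-\lambda_1)I_0 .$$

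View $W$ as a waiting line. Every token joins it by a unit step up. The start of each period is a unit step down, to $W(\tau_i)$. Matching the up-crossings and down-crossings of each level gives
$$\sum_{\tau_i\le t}h(W(\tau_i))\ge\sum_{\text{batches by }t}\ \sum_{v=0}^{B-1}h(W^-+v)-(M+3r)N(t).\tag{11}$$
We now collect the terms that each batch contributes through (10) and (11).

*Fresh batches.* Through (11), a fresh batch contributes at least
$$\nu B_0h(W^-)+\nu\binom{B_0}2\mathbf 1\{N^-\le M\}.$$
If $1\le N^-\le M$, it also contributes $B_0U(u)$ to the second sum in (10). Let $\Gamma(u)$ be the time to the next completion. If that completion is low, then $U(u)-\Gamma(u)$ has conditional mean at least $\nu$.

*Released batches.* Replace $U(u)$ by the lower bound $\nu$ on its conditional mean. If $N^-\le M+2r$, the cap in $h$ is inactive and the total contribution is $\nu[BN^-+\binom B2]$. Otherwise, (11) alone gives at least $\nu B(M+2r)$. In both cases the contribution is at least
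$$\nu\Big[B\big(N^-\wedge(M+r)\big)+\binom B2\Big].$$

Using (4) and (8), we obtain
$$\mathcal W\gtrsim b\nu\mathcal W+\beta\nu t+(b-\lambda_1)I_0+\nu A_1+A_2+\nu A_3,\tag{12}$$
where, with all sums taken over batches by time $t$,
$$\begin{aligned}A_1&=\mathbb E\sum_{\text{released}}B\big(N^-\wedge(M+r)\big),\\ A_2&=\mathbb E\sum_{\text{fresh},\ 1\le N^-\le M}B_0\,\Gamma(u),\\ A_3&=\mathbb E\sum_{\text{fresh},\ 1\le N^-\le M}B_0\,\mathbf 1\{\text{the next completion is low}\}.\end{aligned}$$

*Step 3: Bounds on $A_1,A_2,A_3$.* Give each low stage the size of the batch it releases as its weight. Give high stages weight zero.

Consider the fresh tokens that arrive between two consecutive completions and find $N^-\le M$. There are at most $M+r$ of them, and all are still present just before the second completion. Hence $A_1+r(M+r)$ is at least the expected sum, over all such tokens arriving by $t$, of the weight of the next completed stage. The added constant covers the interval containing $t$. By Lemma 1(b), (4), (3), and (8),
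$$A_1\gtrsim b\,\mathbb E\int_0^t\mathbf 1\{N\le M\}\sum_JB_Jp_J\,du\gtrsim bb'\nu t .\tag{13}$$

By Lemma 1, (4), (2), (8), and $y\le1/\epsilon$,
$$A_2\ge b\,\mathbb E\int_0^ty\,\mathbf 1\{1\le N\le M\}\,du\gtrsim b\Lambda st-bI_0 .\tag{14}$$

For $A_3$, consider an arrival at $\tau\le t$ that starts a period. All jobs already in service are low. On $\bigcup_JE_J$, we have $N\ge1$ throughout $(\tau,\tau+\min_lZ_l)$, and this interval ends with the next completion, which is low. The event and the length of the interval are independent of later arrivals. By Lemma 1(b), the expected number of fresh tokens in the interval, counted on this event, is at least $b\,y(\tau)$.

These intervals are disjoint and lie in $[0,t^*]$. Tokens arriving in $(t,t^*]$ account for at most $b/\epsilon$ in mean. Tokens arriving by $t$ with $N^->M$ account for $b\Delta$. Thus (4) gives
$$A_3\gtrsim b\lambda_1I_0 .\tag{15}$$

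*Step 4: Cancellation.* Substitute (13)–(15) into (12). The coefficient of $I_0$ is
$$(b-\lambda_1)-b+b\nu\lambda_1=-\lambda_1(1-b\nu).$$
Therefore
$$\mathcal W\gtrsim\frac{b\Lambda s+bb'\nu^2+\beta\nu}{1-b\nu}\,t-\lambda_1I_0 .$$
Adding (9) cancels $I_0$, the only term here that depends on the policy. Since $N\ge\mathbf 1\{N\ge1\}+h(W)$, we get $\mathbb E\int_0^tN\,du\gtrsim t\,\Psi$, with $\Psi$ evaluated at $\nu_\epsilon,s_\epsilon$. Let $j\to\infty$, then $M\to\infty$, and then $\epsilon\downarrow0$. ∎

## Appendix E. Proof of Proposition 1

Take
$$\bar F_1(x)=e^{-x},\qquad\bar F_2(x)=\tfrac12\big(e^{-x/\eta}+e^{-\eta x}\big).$$
Both are NWU. Job 1 has two tasks and arrives at time $0$. Job 2 has one task and arrives at $a=1/4$. Let $f=0$ on the event
$$\{C_{(1)}\le a+\sqrt\eta,\ \ C_{(2)}\le a+5\},$$
which we call success, and let $f=1$ otherwise.

As $\eta\downarrow0$, the law of $Y$ tends to an equal mixture of an atom at zero and a unit exponential. Also $\Pr[Y\le\sqrt\eta]\to1/2$. Let $q_i$ be the probability that the sum of $i$ independent variables with the limit law is at most $5$. Then $q_1>q_2$, and Markov's inequality gives $q_2\ge4/5$.

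If a synchronized policy starts with job 1, two tasks must finish before any job does. Its success probability is at most
$$\Pr[Y\le a+\sqrt\eta]^2\to(1-e^{-a}/2)^2<0.38 .$$
If it starts with job 2, its success probability is at most $q_2/2+o(1)$. Since $q_2/2\ge0.4$, the latter bound covers all synchronized policies, including randomized ones.

Instead, start one task of job 1 on server 1 at time $0$, and start job 2 on server 2 at time $a$. Once job 2 is complete, use both servers on each remaining task in turn. The success probability is at least
$$\tfrac12\big[(1-e^{-a})q_1+e^{-a}q_2\big]-o(1).$$
The limit exceeds $q_2/2$, so this policy is strictly better for small $\eta$. ∎

## Appendix F. Proof of Theorem 3

*Upper bound.* Consider the following policy. Its first decision epoch has density $\bar F_Y(x)/\nu$. At each epoch, it starts a task as FUT-R would, and the completion of that task is the next epoch. If no job is present, the next epoch comes after an independent copy of $Y$. The epochs form a stationary renewal process. Let $V_i$ be the epoch at which the last task of job $i$ starts, so that $\mathbb E[C_i-V_i]=\nu$.

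We use the classical shortest-remaining-work property [15], [16]. Suppose that one task of an arrived job may be removed at each of a given sequence of epochs. Then always choosing a job with the fewest tasks left minimizes the number of unfinished jobs at all times, and hence minimizes $\sum_iV_i$.

Let $\pi$ have finite mean delay and task completion times $T_1<\dots<T_k$. By Lemma 1(a) and conditional quantile coupling, there are copies $Y_j$ of $Y$ with $Y_j\le T_{j+1}-T_j$, each independent of $\mathcal F_{T_j}$ and its predecessors. Let $Y_k$ be another independent copy. The numbers
$$x_j=T_j-\sum_{i<j}Y_i$$
are non-negative and non-decreasing.

Take an independent stationary renewal process with gaps distributed as $Y$. Let $e(x)$ be its first point at or after $x$, so that $\mathbb E[e(x)-x]=s/\nu$. For $j=1,\dots,k$, insert an extra gap $Y_j$ at the point $e(x_j)$, shifting all later points.

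The result is again a stationary renewal process. To see this, build it from left to right. Whether $Y_j$ comes next depends only on $x_j$ and the gaps already used. In either case, the next gap is a fresh copy of $Y$.

The inserted gaps begin at the distinct epochs
$$\sigma_j=T_j+e(x_j)-x_j\ge T_j .$$
It is feasible to assign epoch $\sigma_j$ to the task that $\pi$ completes at $T_j$. The shortest-remaining-work property now gives
$$\mathbb E\sum_iV_i\le\mathbb E\sum_iC_i(\pi)+n\,s/\nu .$$
Thus $g^*\le s/\nu+\nu$.

*Lower bound.* Let a non-anticipative policy $P$ have worst-case gap $g<\infty$. Fix $\ell,L,\epsilon,t$. For $u\in(0,t]$, consider one low job with $k$ tasks arriving at time $0$, and $\ell$ high single-task jobs arriving at time $u$. Before $u$, the behavior of $P$ does not depend on $u$. Let $G$ and $y$ refer to this common run, with $y$ computed in the $\epsilon$-system. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $u$.

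By Lemma 1(a), $\Pr[G(t)\ge k-1]=o(1)$. Outside this event, the large job has at least two tasks left at time $u$, so $C_{(1)}\ge u+U'$. Lemmas 3 and 1(a) give, for $j\le\ell$,
$$\mathbb E[C_{(j)}]\ge u+\nu_\epsilon+\mathbb E[y(u)]+(j-1)\nu-o(1).$$
Applying Lemma 1(a) from time $0$, and separately from time $u$, gives
$$\mathbb E[C_{(\ell+1)}]\ge(k+\ell)\nu+\big(u-\nu\,\mathbb E[G(u)]\big)^+ .$$

An anticipative policy can replicate fully, start no task during $(u-L,u)$, and give the small jobs priority. Its mean residual service time at $u$ is at most
$$\rho_L=H\sum_{i\ge0}\mathbb E(Y-L-i)^+,$$
where $H<\infty$ bounds the mean number of renewals in a unit interval. Since $s<\infty$, we have $\rho_L\to0$ as $L\to\infty$. The expected sum of completion times under this policy is at most
$$\sum_{j=1}^{\ell}(u+\rho_L+j\nu)+(k+\ell)\nu+L .$$
Comparing the two policies,
$$(\ell+1)g\ge\ell\big(\mathbb E[y(u)]-\nu+\nu_\epsilon-\rho_L\big)-L+\big(u-\nu\,\mathbb E[G(u)]\big)^+-o(1).\tag{16}$$

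Taking $u=t$ shows that $\nu\,\mathbb E[G(t)]\ge t-C$ for all large $k$, with $C$ independent of $t$ and $k$. By (2),
$$\frac1t\int_0^t\mathbb E[y(u)]\,du\ge\frac{s_\epsilon}\nu\Big(1-\frac Ct\Big)-\frac m{\epsilon^2t}.$$
Average (16) over $u\in(0,t]$. Let $k$, $t$, $\ell$, and $L$ tend to infinity in that order, and then let $\epsilon\downarrow0$. This gives $g\ge s/\nu$. ∎
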